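# The cost of large counts in joint discrete and continuous phase-type models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of evaluating the joint density $f(y,n)$ of the absorption time of a Markov jump process with $p\ge2$ transient states and its number of visits to $k$ of them. The formula of Bladt and Gardner uses a matrix whose dimension grows linearly in $n$. We show that for $k<p$ and generic parameters, no exact matrix-exponential formula of dimension less than $np$ exists. The growth disappears if coefficients may depend on $n$. For fixed $y$, the density satisfies a linear recursion in $n$ with polynomial coefficients of order at most $k(2p-k)$, or $2p-2$ when $k=1$, and for generic intensities it satisfies none of lower order. Finally, for arbitrary rational input with positive density, we compute $\log f(y,n)$ to $b$ binary places in deterministic time polynomial in $b$, $\log n$ and the size of the remaining input. This extends to a step of the EM algorithm and to the counting probabilities of Markovian arrival processes.

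## 1. Introduction

Recursions for count distributions have a long history in insurance mathematics. The best known is that of Panjer (1981), and matrix versions are studied in Hautphenne et al. (2014). Counts generated by a hidden Markov jump process, as in the arrival processes of Neuts (1979), are harder to handle. Their probabilities are the Taylor coefficients in $z$ of a matrix exponential $\exp(y(\mathbf A+z\mathbf B))$, where $\mathbf A$ and $\mathbf B$ need not commute.

Bladt and Gardner (2022) use this mechanism to model claim sizes and claim counts jointly. Their density formula, conditional distributions and EM algorithm all rest on a dimension augmentation, which keeps one copy of the state space for each value of the count. Their Section 4.2.2 records the resulting growth in computing time and identifies it as a practical limitation. We ask how much of this growth is unavoidable.

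The augmented matrix is block Toeplitz. Bini et al. (2016) exponentiate such matrices with $O(p^2n\log n)$ operations and $n$ exponentials of order $p$. As they point out, this does not guarantee the relative accuracy of small entries, which a log-likelihood requires. The entrywise accurate method of Xue and Ye (2013) works with the full matrix. The theory of differentiably finite series (Stanley, 1980) implies that some recursion in $n$ exists. For fixed $p$, the method of Chudnovsky and Chudnovsky (1988) then reaches its $n$th term in $n^{1/2+o(1)}$ arithmetic operations. All these costs are exponential in the number of digits of $n$.

We answer the question for three kinds of method. Among exact matrix-exponential formulas, the augmentation is generically optimal when some state is uncounted (Theorem 2). Among linear recursions with polynomial coefficients, the optimal order for generic intensities is $p^2-(p-k)^2$ when $k\ge2$, and $2p-2$ when $k=1$ (Theorems 3 and 5). If a prescribed relative error is allowed, then for rational input the cost is polynomial in $p$ and $\log n$ and in the number of digits given and requested (Theorem 9). The last result needs no irreducibility, aperiodicity or genericity, and it holds arbitrarily far into the tails. We know of no earlier algorithm with this guarantee. It is a complexity result, and we have not implemented it.

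Several ingredients are classical. We construct the recursion by creative telescoping (Zeilberger, 1990). For $k=1$, the upper bound on its order is essentially a case of Theorem 1 in Bostan et al. (2016), and our dimension count follows the Newton polygon idea of Kouchnirenko (1976). The algorithm combines numerical steepest descent (Huybrechs and Vandewalle, 2006), exponential tilting before transform inversion (Choudhury and Whitt, 1997), and the counting of paths by their transition frequencies (Whittle, 1955). The work lies in making these steps uniform in all the parameters.

Section 2 fixes notation and describes generic parameters. Section 3 contains the lower bounds, the recursion and the algorithm. Section 4 applies the algorithm to estimation and discusses its scope, and Section 5 concludes.

## 2. Preliminaries on joint phase-type distributions

We write $\mathbf I$ for the identity matrix, $\mathbf e$ for a column of ones, $\mathbf e_i$ for the unit columns, and $[z^n]$ for the coefficient of $z^n$. Subscripts $s$ and $z$ denote partial derivatives, and $\theta=z\,\partial/\partial z$.

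### 2.1. The model and its generating function

Consider a Markov jump process with $p\ge2$ transient states, sub-intensity matrix $\mathbf T=\{t_{ij}\}$ and exit vector $\mathbf t=-\mathbf{Te}$. The states in $E^+=\{1,\dots,k\}$, where $k\ge1$, are counted, and the other transient states form $E^0$. The initial distribution $\boldsymbol\alpha$ is concentrated on $E^+$. Let $Y$ be the absorption time, $N$ the number of visits to states in $E^+$, and $f(y,n)$ their joint density. We set $f(y,n)=0$ for $n\le0$.

Let $\mathbf B$ retain the entries $t_{ij}$ with $i\ne j$ and $j\in E^+$, and put $\mathbf A=\mathbf T-\mathbf B$. The jumps in $\mathbf B$ are those that increase the count, so

$$
G(z):=\sum_{n\ge1}f(y,n)z^n=z\,\boldsymbol\alpha\exp\big(y(\mathbf A+z\mathbf B)\big)\mathbf t. \tag{1}
$$

The augmentation computes $f(y,n)$ from the block bidiagonal matrix with $n$ copies of $\mathbf A$ on the diagonal and $\mathbf B$ above it. Its dimension is $np$. Bladt and Gardner append $p$ further states, which only record that $N>n$.

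Define the polynomials

$$
D(s,z)=\det(s\mathbf I-\mathbf A-z\mathbf B),\qquad P(s,z)=\boldsymbol\alpha\operatorname{adj}(s\mathbf I-\mathbf A-z\mathbf B)\,\mathbf t,
$$

and let $\lambda_1(z),\dots,\lambda_p(z)$ be the roots of $D(\cdot,z)$. For a contour around all of them,

$$
\boldsymbol\alpha\exp\big(y(\mathbf A+z\mathbf B)\big)\mathbf t=\frac1{2\pi\mathrm i}\oint e^{sy}\frac{P}{D}\,ds=\sum_{j=1}^p\frac{P(\lambda_j,z)}{D_s(\lambda_j,z)}e^{y\lambda_j}, \tag{2}
$$

where the last expression requires distinct roots.

Put $\kappa=2$ if $k=1$ and $\kappa=1$ otherwise. Then $\kappa k\le p$. We define

$$
R=k(2p-\kappa k)=\begin{cases}2p-2,&k=1,\\ k(2p-k),&k\ge2.\end{cases}
$$

Give $s^iz^j$ the weight $i+\kappa j$. Both $D$ and $P$ have degree at most $k$ in $z$ and weight at most $p$. For $k\ge2$ this is immediate. For $k=1$, a term of the determinant that contains $z$ has at most $p-2$ diagonal factors, and $P$ has total degree at most $p-1$.

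### 2.2. Generic parameters

A property holds for *generic* parameters if it holds outside the zero set of a polynomial that is not identically zero on the parameter set. The exceptions then have Lebesgue measure zero.

Write the part of $D$ of weight $p$, evaluated at $z=1$, as $s^{p-\kappa k}g(s)$. The polynomial $g$ is monic of degree $\kappa k$.

**Lemma 1.** *For generic $\mathbf T$ the following hold.*

1. *The eigenvalues of $\mathbf A$ are distinct.*
2. *The roots $\mu_1,\dots,\mu_{\kappa k}$ of $g$ are distinct and nonzero, and $[z^k]D$ has $p-\kappa k$ distinct roots.*
3. *$D$ is irreducible over $\mathbb C$.*
4. *$D$, $D_s$ and $D_z$ have no common zero.*

*Moreover, the discriminant $\prod_{i<j}(\lambda_i-\lambda_j)^2$ is then a polynomial in $z$ of degree $R-k$.*

*Proof.* The sub-intensity matrices have nonempty interior in $\mathbb R^{p\times p}$, so we may argue with complex $\mathbf T$. Properties 1–3 are Zariski open, and one example suffices for each.

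Take distinct diagonal entries, entries $1$ along the cycle $1\to2\to\dots\to c\to1$, and zeros elsewhere. For $\kappa k\le c\le p$,

$$
D=\Big(\prod_{i\le c}(s-t_{ii})-z^k\Big)\prod_{i>c}(s-t_{ii}).
$$

The choice $c=\kappa k$ gives 1 and 2. The choice $c=p$ gives 3, by Eisenstein's criterion at $s-t_{11}$.

Property 4 at $z=0$ follows from 1. For fixed $s$ and $z\ne0$, the map $\mathbf T\mapsto\mathbf M=s\mathbf I-\mathbf A-z\mathbf B$ is an affine bijection. The triples $(\mathbf T,s,z)$ with $z\neq0$ and $\operatorname{rank}\mathbf M\le p-2$ therefore form a set of dimension $p^2-4+2$, and generic $\mathbf T$ avoids its projection.

Where the rank is $p-1$, the gradient of $D$ in $\mathbf T$ is nonzero, so $\{D=0\}$ is a manifold. The critical points of its projection to $\mathbf T$ are exactly the points with $D_s=D_z=0$. By Sard's theorem the critical values form a null set. This set is constructible, so it lies in a proper algebraic subset. This proves 4.

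As $z\to\infty$, we have $z^{-p/\kappa}D(xz^{1/\kappa},z)\to x^{p-\kappa k}g(x)$ and $z^{-k}D(s,z)\to[z^k]D$. Hence $\kappa k$ roots satisfy

$$
\lambda_j\sim\mu_jz^{1/\kappa}, \tag{3}
$$

and the others have distinct finite limits. The degree of the discriminant is thus

$$
\frac2\kappa\Big[\binom{\kappa k}{2}+\kappa k(p-\kappa k)\Big]=R-k.\qquad\square
$$

## 3. The joint distribution at large counts

We first show that the augmented matrix cannot be reduced (Section 3.1). We then replace it by a recursion (Section 3.2), and prove that the order of this recursion is optimal (Section 3.3). Section 3.4 treats evaluation with a prescribed error.

### 3.1. Minimality of the augmented state space

**Theorem 2.** *Let $1\le k<p$. For generic $(\boldsymbol\alpha,\mathbf T)$ and every $n\ge1$, any representation $f(y,n)=\boldsymbol\beta\exp(\mathbf Sy)\mathbf s$, valid for all $y>0$, has dimension at least $np$. This holds even if complex entries are allowed.*

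*Proof.* By (1), the Laplace transform of $f(\cdot,n)$ is

$$
\boldsymbol\alpha\big((s\mathbf I-\mathbf A)^{-1}\mathbf B\big)^{n-1}(s\mathbf I-\mathbf A)^{-1}\mathbf t.
$$

Let $a$ be a simple eigenvalue of $\mathbf A$, with left and right eigenvectors normalized by $\mathbf{uv}=1$. The coefficient of $(s-a)^{-n}$ in the transform is $(\boldsymbol\alpha\mathbf v)(\mathbf{uBv})^{n-1}(\mathbf{ut})$. If all $p$ eigenvalues are simple and these coefficients are nonzero, the transform has $np$ poles counted with multiplicity, and the claim follows.

At $(s,z)=(a,0)$ we have $(\boldsymbol\alpha\mathbf v)(\mathbf{ut})=P/D_s$ and $\mathbf{uBv}=-D_z/D_s$. It is therefore enough that the resultant of $D(\cdot,0)$ and $(D_sD_zP)(\cdot,0)$ be nonzero. This resultant is a polynomial in the parameters, so we need one example.

Take $\alpha_i>0$ on $E^+$ and $\mathbf t>0$. Let the rates between $E^+$ and $E^0$ be positive in both directions, and allow no jumps within either set. Choose distinct diagonal entries with $t_{ii}>t_{jj}$ for $i\in E^+$ and $j\in E^0$, and put $c_{ij}=t_{ij}/(t_{ii}-t_{jj})>0$.

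For $a=t_{ii}$, the eigenvectors are $\mathbf v=\mathbf e_i$ and $\mathbf u=\mathbf e_i'+\sum_jc_{ij}\mathbf e_j'$, so $\boldsymbol\alpha\mathbf v$, $\mathbf{uBv}$ and $\mathbf{ut}$ are positive. For $a=t_{jj}$, they are $\mathbf u=\mathbf e_j'$ and $\mathbf v=\mathbf e_j-\sum_ic_{ij}\mathbf e_i$. Then $\boldsymbol\alpha\mathbf v<0$, $\mathbf{uBv}<0$ and $\mathbf{ut}>0$. $\square$

In particular, the conditional law of $Y$ given $N=n$ generically needs $np$ phases.

### 3.2. A recursion of fixed order

The marginal probabilities of $N$ satisfy a recursion of order at most $k$ with constant coefficients. The joint density satisfies a longer one, whose coefficients depend on $n$.

**Theorem 3.** *For every $(\boldsymbol\alpha,\mathbf T)$ and $y>0$, there are real polynomials $q_0,\dots,q_R$, not all zero and of degree $O(p^4)$, such that*

$$
\sum_{j=0}^Rq_j(n)f(y,n+j)=0\qquad\text{for all }n. \tag{4}
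$$

*Proof.* Assume first that $\mathbf T$ satisfies Lemma 1. For an integer $\nu$ and $Q\in\mathbb R[s,z,z^{-1}]$, put

$$
I_\nu(Q)=\frac1{(2\pi\mathrm i)^2}\oint_{|z|=1}\oint e^{sy}z^{-\nu}\frac QD\,ds\,\frac{dz}z,
$$

where the inner contour is a fixed circle around all the roots. By (1) and (2), $I_\nu(z^{-j}P)=f(y,\nu+1+j)$. Also $I_\nu(DU)=0$ for every $U$, since the integrand is then entire in $s$.

Define

$$
\mathcal H(Q)=D_s\,(\theta Q-\nu Q)-(\theta D)(Q_s+yQ).
$$

With $\Psi=e^{sy}z^{-\nu}Q$ we have

$$
e^{sy}z^{-\nu}\frac{\mathcal H(Q)}D=\theta\Big(\Psi\frac{D_s}D\Big)-\frac{\partial}{\partial s}\Big(\Psi\frac{\theta D}D\Big).
$$

Hence $I_\nu(\mathcal H(Q))=0$.

Now treat $\nu$ as an indeterminate. For $m=0,1,2$, let $W_m$ be the vector space over $\mathbb R(\nu)$ spanned by the monomials $s^iz^j$ with

$$
i\ge0,\qquad -R\le j\le mk,\qquad i+\kappa j\le mp.
$$

Summing over $j$ gives $\dim W_m=(mk+R+1)\big(mp+1-\kappa(mk-R)/2\big)$. This is quadratic in $m$ with leading coefficient $R/2$, so

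$$
\dim W_2-2\dim W_1+\dim W_0=R. \tag{5}
$$

The map $(Q,U)\mapsto\mathcal H(Q)+DU$ sends $W_1\oplus W_1$ into $W_2$. We claim that its kernel has dimension at most $\dim W_0$.

Let $(Q,U)$ be in the kernel. The roots $\lambda_j(z)$ are distinct power series at $z=0$, with $\theta\lambda_j=-\theta D/D_s$. Substituting $s=\lambda_j(z)$ shows that the Laurent series $u(z)=Q(\lambda_j(z),z)$ satisfies

$$
\theta u-\nu u+y(\theta\lambda_j)u=0.
$$

If $u$ had a lowest nonzero term $u_lz^l$, then $(l-\nu)u_l=0$, because $\theta\lambda_j$ vanishes at $0$. This is impossible. So $Q$ vanishes at all $p$ roots, and $Q=D\tilde Q$ for some $\tilde Q\in\mathbb R(\nu)[s,z,z^{-1}]$. Since $D$ has weight exactly $p$, degree exactly $k$ in $z$, and is not divisible by $z$, we get $\tilde Q\in W_0$. As $Q$ determines $U$, the claim follows.

By (5), the image has codimension at most $R$ in $W_2$. The $R+1$ elements $P,z^{-1}P,\dots,z^{-R}P$ lie in $W_2$, so there is a relation

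$$
\sum_{j=0}^R\tilde q_j(\nu)z^{-j}P=\mathcal H(Q)+DU
$$

in which the $\tilde q_j$ are not all zero. The coefficients of this linear system are affine in $\nu$. By Cramer's rule, all unknowns may be taken to be polynomials in $\nu$ of degree at most $\dim W_2=O(p^4)$. Applying $I_{n-1}$ gives (4).

For arbitrary $\mathbf T$, take generic matrices converging to it, and normalize the coefficient vector of $(q_0,\dots,q_R)$ to unit length. The degrees are bounded, so a subsequence converges. Since $f(y,n)$ is continuous in $\mathbf T$, the limit satisfies (4). $\square$

**Example 4.** Let $p=2$ and $k=1$, with absorption only from state $2$, and put $c=t_{12}t_{21}>0$. The Laplace transform of $f(\cdot,n)$ is proportional to $c^n(s-t_{11})^{-n}(s-t_{22})^{-n}$. Its inverse involves a modified Bessel function of order $n-1/2$, and the three-term Bessel relation gives

$$
(t_{11}-t_{22})^2\,n(n+1)f(y,n+2)+2c\,n(2n+1)f(y,n+1)-c^2y^2f(y,n)=0.
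$$

The order is $R=2$. It drops to one when $t_{11}=t_{22}$, so a lower bound must exclude special parameters.

### 3.3. Lower bound on the order

We use a theorem of Perron (1911), which also follows from the index theorem in Malgrange (1974). Consider a linear differential equation of order $m$ whose coefficients are holomorphic at $z_0$. If its leading coefficient vanishes there to order $h$, then it has at least $m-h$ linearly independent solutions holomorphic at $z_0$.

**Theorem 5.** *For generic $\mathbf T$, the following holds for every $\boldsymbol\alpha$ and every $y>0$. If complex polynomials $q_0,\dots,q_r$, not all zero, satisfy $\sum_{j=0}^rq_j(n)f(y,n+j)=0$ for all sufficiently large $n$, then $r\ge R$.*

*Proof.* Let $\mathbf T$ satisfy Lemma 1. The recursion fails for at most finitely many integers $n$. After multiplication by a polynomial vanishing at those integers, it holds for all $n\in\mathbb Z$. Then $G$ is annihilated by the nonzero operator

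$$
\mathcal L=\sum_{j=0}^rz^{r-j}q_j(\theta-j)=\sum_{i=0}^m\ell_i(z)\theta^i,
$$

where $\ell_m\ne0$ and every $\ell_i$ has degree at most $r$. We find a coefficient of degree at least $R$.

*Each spectral term is a solution.* By (1) and (2), $G=\sum_j\psi_j$, where

$$
\psi_j=c_je^{y\lambda_j},\qquad c_j=zP(\lambda_j,z)/D_s(\lambda_j,z).
$$

The polynomial $P$ is nonzero, since $P(s,1)/D(s,1)$ is the Laplace transform of $Y$. Its degree in $s$ is less than $p$ and $D$ is irreducible, so no $c_j$ vanishes identically.

No difference $\lambda_i-\lambda_j$ with $i\ne j$ is constant. Indeed, a constant difference $c$ would give $D(s+c,z)=D(s,z)$ by irreducibility, and hence $c=0$.

It follows that the functions $e^{y\lambda_j}$ are linearly independent over the algebraic functions of $z$. To see this, take a shortest nontrivial relation, divide by one of its terms and differentiate. By minimality, every remaining term has derivative zero, so some $e^{y(\lambda_i-\lambda_j)}$ with $i\neq j$ is algebraic. But the exponent has a pole on its compact Riemann surface, and there the exponential has an essential singularity.

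Each $\mathcal L\psi_j$ is an algebraic function times $e^{y\lambda_j}$. Thus $\mathcal LG=0$ forces $\mathcal L\psi_j=0$ for every $j$. The $\psi_j$ are linearly independent, and analytic continuation permutes them as it permutes the roots.

*The branch points.* Let $z_0$ be a zero of the discriminant. It is nonzero by Lemma 1. Suppose that $D(\cdot,z_0)$ has $v$ distinct roots. At a root $s_0$ of multiplicity $d>1$ we have $D_z\ne0$, so the curve $D=0$ is locally given by $z-z_0\sim c(s-s_0)^d$ with $c\ne0$. The corresponding $d$ roots form one cycle under continuation around $z_0$, and their differences have exact order $(z-z_0)^{1/d}$. They contribute $d-1$ to the order of the discriminant, which therefore vanishes to order $p-v$.

The $\psi_j$ span a space of dimension $p$. They are permuted in $v$ cycles, so the single-valued elements of this space form a subspace of dimension $v$. Near $z_0$ the full solution space has dimension $m$. The solutions holomorphic at $z_0$ therefore form a space of dimension at most $m-p+v$. By Perron's theorem, $\ell_m$ vanishes at $z_0$ to order at least $p-v$. Summing over $z_0$ and using Lemma 1, we obtain

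$$
\deg\ell_m\ge R-k. \tag{6}
$$

*The point at infinity.* For the $\kappa k$ roots in (3), put $x_j=y\mu_j/\kappa$. The Puiseux expansions at infinity and induction on $i$ give

$$
\theta^i\psi_j/\psi_j\sim(x_jz^{1/\kappa})^i.
$$

Let $\delta=\max_i(\deg\ell_i+i/\kappa)$. Form the polynomial $\chi(x)$ by summing $x^i$ times the leading coefficient of $\ell_i$ over the indices that attain $\delta$. The leading term of $\mathcal L\psi_j/\psi_j=0$ gives $\chi(x_j)=0$.

Thus $\chi$ has at least $\kappa k$ distinct nonzero roots, and its lowest exponent $i_0$ is at most $m-\kappa k$. Together with (6), this gives

$$
r\ge\deg\ell_{i_0}=\delta-i_0/\kappa\ge\deg\ell_m+(m-i_0)/\kappa\ge R.\qquad\square
$$

**Remark 6.** The bound also covers matrix recursions, including those of Panjer type. Suppose that $f(y,n)=\boldsymbol\beta(n)\mathbf x_n$ and $\mathbf x_{n+1}=\mathbf M(n)\mathbf x_n$ for large $n$, where $\boldsymbol\beta$ and $\mathbf M$ are rational in $n$ and have dimension $d$. The $d+1$ rows $\boldsymbol\beta(n+j)\mathbf M(n+j-1)\cdots\mathbf M(n)$, for $0\le j\le d$, are linearly dependent over $\mathbb C(n)$. This yields a scalar recursion of order at most $d$, so $d\ge R$ for generic $\mathbf T$.

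### 3.4. Evaluation in polynomial time

In this subsection the setting is more general. Let $\mathbf A$ be any rational $p\times p$ matrix with nonnegative off-diagonal entries. Let $\mathbf B$, $\boldsymbol\alpha$ and $\mathbf t$ be rational and nonnegative, and put

$$
a_n=[z^n]\,\boldsymbol\alpha\exp(\mathbf A+z\mathbf B)\,\mathbf t. \tag{7}
$$

The density $f(y,n)$ is the coefficient $a_{n-1}$ for the pair $(y\mathbf A,y\mathbf B)$. We define $D$, $P$ and $\lambda_j$ as before.

Let $L$ be the length of the input, with $n$ written in binary. Thus $p\le L$, $n\le2^L$, and all nonzero entries have modulus in $[2^{-L},2^L]$. Running times count bit operations. The symbol $\mathrm{poly}$ denotes a quantity bounded by a fixed polynomial in $L$, or in $L$ and $b$ when $b$ digits are requested. We use the fact that polynomial roots and elementary functions of bounded size can be approximated in polynomial time (for roots, see Pan, 2002).

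The first lemma controls the absolute error.

**Lemma 7.** *Suppose that $n\ge1$ and that all eigenvalues of $\mathbf A+\mathbf B$ have real part at most zero. Then $a_n$ can be computed to within $2^{-b}$ in time polynomial in $L$ and $b$.*

*Proof.* Choose $\Lambda$ with $\mathbf A+\Lambda\mathbf I\ge0$. For $|z|=1$, the matrix $\mathbf A+\Lambda\mathbf I+z\mathbf B$ is dominated entrywise by its value at $z=1$, whose Perron root is at most $\Lambda$. Hence $\operatorname{Re}\lambda_j(z)\le0$ on the unit circle. Cauchy's formula on a rectangle at distance at least one from the spectrum, with right side $\operatorname{Re}s=1$, then gives

$$
\|\exp(\tau(\mathbf A+z\mathbf B))\|\le2^{\mathrm{poly}},\qquad |z|=1,\quad 0\le\tau\le1. \tag{8}
$$

*Step 1: distinct eigenvalues.* Replace $\mathbf A$ by $\mathbf A-\varepsilon\operatorname{diag}(1,\dots,p)$ with $0<\varepsilon<1$. This preserves the hypothesis. By (8) and Duhamel's formula, it changes $a_n$ by at most $\varepsilon2^{\mathrm{poly}}$. The discriminant of the new characteristic polynomial has degree exactly $p(p-1)$ in $\varepsilon$, so it is nonzero at one of any $p^2$ values of $\varepsilon$. Choosing these values of size $2^{-\mathrm{poly}}$, we may assume that $\mathbf A$ has distinct eigenvalues.

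*Step 2: subdivision of the circle.* Put

$$
\Xi(z)=z\prod_{j=1}^pD_s(\lambda_j,z)\prod_{j=1}^p(zD_z+nD_s)(\lambda_j,z).
$$

The two products are resultants, and both are nonzero at $z=0$. So $\Xi$ is a nonzero rational polynomial of polynomial size, computable in polynomial time. Let $\mathcal Z$ be its zero set.

We have $2\pi\mathrm i\,a_n=\oint_{|z|=1}\boldsymbol\alpha\exp(\mathbf A+z\mathbf B)\mathbf t\,z^{-n-1}dz$. On any disc avoiding $\mathcal Z$, the integrand equals $\sum_jc_je^{\varphi_j}$ by (2), where

$$
c_j=\frac{P(\lambda_j,z)}{zD_s(\lambda_j,z)},\qquad \varphi_j=\lambda_j-n\log z,\qquad \varphi_j'=-\frac{zD_z+nD_s}{zD_s}(\lambda_j,z).
$$

Remove at most $\deg\Xi$ arcs of length $O(\delta)$ that cover all points of the circle within distance $\delta$ of $\mathcal Z$. By (8), a choice $\delta=2^{-\mathrm{poly}}$ makes the resulting error at most $2^{-b-2}$.

If $|z|\le2$ and $\operatorname{dist}(z,\mathcal Z)\ge\delta/2$, then $|\Xi(z)|\ge2^{-\mathrm{poly}}$. Each of the $2p+1$ factors of $\Xi$ has modulus at most $2^{\mathrm{poly}}$, so each also has modulus at least $2^{-\mathrm{poly}}$. In this region we therefore have, for some $K=\mathrm{poly}\ge1$,

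$$
|c_j|\le e^K,\qquad e^{-K}\le|\varphi_j'|\le e^K. \tag{9}
$$

Let $z_0$ be a remaining point of the circle and $d=\operatorname{dist}(z_0,\mathcal Z)$, so that $\delta\le d\le1$. The bounds (9) hold on the disc of radius $d/2$ around $z_0$. Choose $\rho$ between $d/(400K)$ and $d/(200K)$. The Borel–Carathéodory inequality, applied to $\log(\varphi_j'/\varphi_j'(z_0))$, bounds this function by $0.05$ for $|z-z_0|\le\rho$. If $\omega$ approximates $\varphi_j'(z_0)$ to within one percent, it follows that

$$
|\varphi_j'(z)/\omega-1|\le0.1,\qquad |z-z_0|\le\rho. \tag{10}
$$

Cut the remaining part of the circle into consecutive arcs $\Gamma$. An arc starting at $z_0$ is given length between $\rho/20$ and $\rho/10$, except that the last arc of a component may be shorter. Each full arc contributes at least a constant times $1/K$ to the integral of $1/\operatorname{dist}(z,\mathcal Z)$ over the remaining part. That integral is $O(\deg\Xi\cdot\log(1/\delta))$, so there are polynomially many arcs.

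*Step 3: removing the oscillation.* Fix $\Gamma$ and $j$, and let $K'=\mathrm{poly}\geq1$ be large. If $K'/|\omega|\ge\rho/10$, keep $\Gamma$ as it is. Otherwise put $v=-K'/\omega$. Since $\operatorname{Re}\varphi_j\le0$ on $\Gamma$, inequality (10) gives

$$
\operatorname{Re}\varphi_j(z+\tau v)\le-0.9\,\tau K',\qquad z\in\Gamma,\quad 0\le\tau\le1.
$$

By Cauchy's theorem, $\Gamma$ may be replaced by $\Gamma+v$ and the two segments joining the endpoints. The integral over $\Gamma+v$ is at most $e^{K-0.9K'}$ in modulus, and we discard it.

In either case at most two paths remain. They lie within $\rho/5$ of $z_0$, have length at most $\min(\rho/10,K'/|\omega|)$, and satisfy $\operatorname{Re}\varphi_j\le0$.

*Step 4: quadrature.* Put $h=\min(\rho/10,1/|\omega|)$, and cut each path into at most $2K'+1$ pieces of length at most $h/2$. Let a piece start at $z_1$. By (9) and (10), $c_je^{\varphi_j}$ is analytic and bounded by $e^{K+2}$ for $|z-z_1|\le h$. Its interpolating polynomial at $m$ equally spaced points of the circle $|z-z_1|=h/2$ therefore has error at most $e^{K+2}2^{2-m}$ on the piece. We take $m=\mathrm{poly}$ and integrate this polynomial.

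It remains to evaluate the integrand to polynomially many digits, following one branch $\lambda_j$. This branch is bounded by $2^{\mathrm{poly}}$ on the disc of radius $d/2$, so polynomially many terms of its Taylor series at $z_0$ suffice. They are found recursively from $D(\lambda_j(z),z)=0$. For $i\ge1$, the $i$th coefficient is a polynomial in $z_0$ and $\lambda_j(z_0)$, divided by $D_s(\lambda_j(z_0),z_0)^{2i-1}$. The degree and coefficient length of the numerator are polynomial in $L$, $b$ and $i$. Since $|D_s|\ge2^{-\mathrm{poly}}$, polynomial working precision suffices. The same is true of $\varphi_j$, whose modulus is at most $2^{\mathrm{poly}}$.

There are polynomially many errors in all, and each can be made smaller than any prescribed $2^{-\mathrm{poly}}$. $\square$

An absolute error is not enough, because $a_n$ can be doubly exponentially small in $L$. A single exponential tilt does not repair this. For a mixture of two well-separated Poisson laws, no tilt makes the values midway between their means likely. We therefore use several tilts, adapted to the communicating classes.

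Choose an integer $\Lambda\le2^L+1$ such that $\hat{\mathbf A}=\mathbf A+\Lambda\mathbf I$ has diagonal entries at least one. Form a directed multigraph with an unmarked edge for each positive entry of $\hat{\mathbf A}$ and a marked edge for each positive entry of $\mathbf B$. The entry is the weight $w_\eta$ of the edge $\eta$. A walk is *admissible* if it starts in the support of $\boldsymbol\alpha$, ends in the support of $\mathbf t$, and uses exactly $n$ marked edges, counted with repetition. Expanding the exponential gives

$$
a_n=e^{-\Lambda}\sum_{\pi\text{ admissible}}\frac{\alpha_{\mathrm{start}(\pi)}\,t_{\mathrm{end}(\pi)}}{|\pi|!}\prod_{\eta\in\pi}w_\eta, \tag{11}
$$

where $|\pi|$ is the length of $\pi$.

Let $C(i)$ be the communicating class of state $i$, and call it *marked* if it contains a marked edge. Let $\varrho_i(x)$ be the Perron root of $\hat{\mathbf A}+e^x\mathbf B$ restricted to $C(i)$. This function is smooth and nondecreasing, and it is convex by Kingman (1961). Put

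$$
g_i(x)=\varrho_i(x)-\Lambda-nx.
$$

A pair $(i,j)$, with $i=j$ allowed, is *relevant* if $C(i)$ is marked and some admissible walk visits both $i$ and $j$. For such a pair, define

$$
V_{ij}=\inf_x\max\{g_i(x),g_j(x)\}.
$$

**Lemma 8.** *Let $n\ge4p^6$ and let $(i,j)$ be relevant. The infimum $V_{ij}$ is attained in an interval $[-X,X]$ with $X=\mathrm{poly}$, and*

$$
\log a_n\ge V_{ij}-\mathrm{poly}.
$$

*Proof.* Write $g=\max\{g_i,g_j\}$. A simple cycle through a marked edge of $C(i)$ gives $\varrho_i(x)\ge2^{-L}e^{x/p}$ for $x\ge0$. Hence $g(X)>g(0)$ for a suitable $X=\mathrm{poly}$.

For $x\le0$, evaluate at $\varrho_i(x)$ the characteristic polynomial of $\hat{\mathbf A}$ on $C(i)$. Its modulus is at most $2^{\mathrm{poly}}e^x$ and at least $(\varrho_i(x)-\varrho_i(-\infty))^{|C(i)|}$. So $\varrho_i(x)-\varrho_i(-\infty)\le2^{\mathrm{poly}}e^{x/p}$, and likewise for $j$. Enlarging $X$, we obtain $g(-X)>g(-X+1)$. By convexity, $g$ has a minimizer $x\in[-X,X]$.

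*An optimal flow.* Put $\varrho=\max\{\varrho_i(x),\varrho_j(x)\}\le2^{\mathrm{poly}}$. By optimality, the one or two classes $C$ attaining this maximum carry weights $\vartheta_C\ge0$ with

$$
\sum_C\vartheta_C=1,\qquad \sum_C\vartheta_C\varrho_C'(x)=n.
$$

Let $\mathbf u$ and $\mathbf v$ be the left and right Perron vectors of such a class, with $\mathbf{uv}=1$. For an edge $\eta$ of the class, from $\eta^-$ to $\eta^+$ and with mark $m_\eta\in\{0,1\}$, set

$$
F_\eta=\vartheta_C\,u_{\eta^-}\,w_\eta e^{xm_\eta}\,v_{\eta^+}.
$$

Put $F_\eta=0$ on all other edges. The outflow $F_l$ at a state $l\in C$ equals $\vartheta_C\varrho\,u_lv_l$, and so does the inflow. The total flow is $|F|=\varrho$, and $\sum_\eta m_\eta F_\eta=n$.

For any nonnegative edge vector, define

$$
\Phi(F)=\sum_\eta F_\eta\log\frac{w_\eta F_{\eta^-}}{F_\eta}-|F|\log|F|+|F|,
$$

omitting the terms with $F_\eta=0$. For our flow, the fraction equals $\varrho e^{-xm_\eta}v_{\eta^-}/v_{\eta^+}$. The terms involving $\mathbf v$ cancel because inflow equals outflow. Thus

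$$
\Phi(F)=\varrho-nx=V_{ij}+\Lambda. \tag{12}
$$

*Rounding.* Decompose $F$ into at most $2p^2$ simple cycles with nonnegative coefficients. One of them, $\gamma$, carries at least $n/(2p^2)$ marks. Let $d\in\{1,\dots,p\}$ be its number of marked edges. Its coefficient is at least $n/(2p^3)\ge2p^3$.

Take an admissible walk through $i$ and $j$. Insert $d$ copies of a closed walk covering $C(i)$, and do the same for $C(j)$. Cut the result at the first visits to its states, obtaining at most $p$ pieces. Within each piece, erase closed subwalks whose number of marks is divisible by $d$, until none remains. Each piece then has length less than $pd$. We obtain a walk $\pi_0$ of length at most $p^3$ with the original endpoints. It visits all of $C(i)\cup C(j)$, and its number of marks is congruent to $n$ modulo $d$.

Round each cycle coefficient down to a multiple of $d$, and add the edges of $\pi_0$. The number of marks $n'$ now satisfies

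$$
n'\equiv n\pmod d,\qquad -2p^4\le n'-n\le p^3.
$$

Add the integer $(n-n')/d$ to the coefficient of $\gamma$, which stays nonnegative. The resulting integer vector $F'$ has exactly $n$ marks, and $\|F'-F\|_1\le5p^5$. Every cycle meets $\pi_0$, so $F'$ lists the edge counts of an admissible walk.

*Counting.* Fix the last exit of this walk from each state, and reorder the other exits from that state arbitrarily. The last exits from states other than the endpoint form a tree directed to the endpoint. By the argument of van Aardenne-Ehrenfest and de Bruijn (1951), each reordering therefore produces a walk with the same endpoints and edge counts. The number of such walks is at least

$$
\prod_{l:F_l'\ge1}(F_l'-1)!\Big/\prod_\eta F'_\eta!.
$$

All the counts are at most $2^{\mathrm{poly}}$. Stirling's formula and (11) thus give $\log a_n\ge\Phi(F')-\Lambda-\mathrm{poly}$.

Finally, $|\log w_\eta|\le\mathrm{poly}$. Also, $u\log u$ changes by $O((1+\Delta)\log(2+U))$ when $u\in[0,U]$ changes by $\Delta$. Hence $|\Phi(F')-\Phi(F)|\le\mathrm{poly}$, and (12) completes the proof. $\square$

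**Theorem 9.** *Let $\mathbf A,\mathbf B,\boldsymbol\alpha,\mathbf t$ be rational, with all entries nonnegative except possibly the diagonal of $\mathbf A$. There is a deterministic algorithm that decides whether the coefficient $a_n$ in (7) is zero, and otherwise returns $\log a_n$ to within $2^{-b}$. Its running time is polynomial in $b$ and the input length $L$, where $n$ is written in binary.*

*Proof.* An admissible walk consists of $n$ marked edges separated by unmarked walks. Its existence is decided by Boolean matrix multiplication and repeated squaring. Doing this on $4p$ states, which record whether $i$ and $j$ have been visited, finds the relevant pairs. Assume from now on that $a_n>0$.

*Small counts.* If $n<4p^6$, the augmented matrix $\mathbf M$ has polynomial size, and we use scaling and squaring as in Xue and Ye (2013). Put $\hat{\mathbf M}=\mathbf M+\Lambda\mathbf I\ge0$, and choose $m=\mathrm{poly}$ with $\|2^{-m}\hat{\mathbf M}\|\le1$. The nonzero entries of $\exp(2^{-m}\hat{\mathbf M})$ are at least $2^{-\mathrm{poly}}$, so the Taylor series gives them with relative error $2^{-\mathrm{poly}}$. The $m$ floating-point squarings involve only nonnegative numbers and multiply relative errors by $2^{O(m)}$. Polynomially many digits therefore suffice.

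*Choice of tilts.* Let $n\ge4p^6$. A walk changes class at most $p-1$ times, so every admissible walk visits a marked class. Let $V$ be the maximum of $V_{ij}$ over the relevant pairs.

On $[-X,X]$, the convex functions $g_i$ have Lipschitz constant $2^{\mathrm{poly}}$ and can be approximated in polynomial time. Ternary search gives a rational $\hat V$ with $|\hat V-V|\le1$. For each relevant pair it also gives a rational $r_{ij}>0$ of polynomial length with

$$
\max\{g_i(\log r_{ij}),\,g_j(\log r_{ij})\}\le V+1.
$$

List the distinct values as $r_1<\dots<r_M$.

For each class, compute the numbers $g_i(\log r_l)$ to within $1/2$. Let $J_i$ be the smallest interval of indices containing every $l$ whose computed value is at most $\hat V+3$. Then $J_i$ depends only on $C(i)$, and it contains every $l$ with $g_i(\log r_l)\le V+1$. By convexity,

$$
g_i(\log r_l)\le\hat V+4,\qquad l\in J_i. \tag{13}
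$$

*Grouping the walks.* Let $i$ and $j$ lie on the same admissible walk. If one of their classes is marked, then $J_i$ and $J_j$ share the index of $r_{ij}$ or $r_{ji}$. If neither is marked, then $g_i$ and $g_j$ are decreasing. Each of the two states forms a relevant pair with a state of a marked class on the walk, so both intervals contain $M$.

Intervals that meet pairwise have a common point. Hence the intersection of the $J_i$ along an admissible walk is a nonempty interval of indices. Such an interval has exactly one more element than it has pairs of consecutive elements. Put $S_l=\{i:l\in J_i\}$, and let $a_n(S)$ be the sum (11) restricted to walks within $S$. We conclude that

$$
a_n=\sum_{l=1}^Ma_n(S_l)-\sum_{l=1}^{M-1}a_n(S_l\cap S_{l+1}). \tag{14}
$$

*Evaluation.* Let $S$ be $S_l$ or $S_l\cap S_{l+1}$, assumed nonempty. It is a union of classes. Choose a rational $\sigma$ of polynomial length with $\hat V+4\le\sigma-n\log r_l\le\hat V+5$. Restricting all matrices and vectors to $S$, we have

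$$
e^{-\hat V}a_n(S)=e^{\sigma-n\log r_l-\hat V}\,[z^n]\,\boldsymbol\alpha_S\exp\big(\mathbf A_S-\sigma\mathbf I+z\,r_l\mathbf B_S\big)\mathbf t_S.
$$

The first factor on the right lies in $[e^4,e^5]$. By (13), the eigenvalues of $\mathbf A_S-\sigma\mathbf I+r_l\mathbf B_S$ have real part at most zero, so Lemma 7 applies to the coefficient.

By (14), we can therefore compute $e^{-\hat V}a_n$ to polynomially many binary places. By Lemma 8, this number is at least $2^{-\mathrm{poly}}$. Computing $b+\mathrm{poly}$ places, taking the logarithm and adding $\hat V$ gives the result. $\square$

With $\mathbf t=\mathbf e$, the theorem also gives the probability of exactly $n$ events by a rational time in any Markovian arrival process with rational parameters.

## 4. Application: Estimation

### 4.1. The EM algorithm

The E-step of Bladt and Gardner (2022) requires four conditional expectations given $(Y,N)=(y,n)$. Write $\mathbf M=\mathbf A+z\mathbf B$ and

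$$
H_{ij}(z)=\int_0^y\boldsymbol\alpha e^{u\mathbf M}\mathbf e_i\,\mathbf e_j'e^{(y-u)\mathbf M}\mathbf t\,du.
$$

By the Markov property, each expectation is the coefficient of $z^{n-1}$ in the corresponding function below, divided by $f(y,n)$.

| Statistic | Function |
|---|---|
| Start in $i$ | $\alpha_i\,\mathbf e_i'e^{y\mathbf M}\mathbf t$ |
| Absorption from $i$ | $t_i\,\boldsymbol\alpha e^{y\mathbf M}\mathbf e_i$ |
| Time spent in $i$ | $H_{ii}(z)$ |
| Jumps from $i$ to $j$ | $t_{ij}\,z^{\mathbf 1_{j\in E^+}}H_{ij}(z)$ |

The identity of Van Loan (1978) gives

$$
H_{ij}(z)=\begin{pmatrix}\boldsymbol\alpha&\mathbf 0\end{pmatrix}\exp\left(y\begin{pmatrix}\mathbf M&\mathbf e_i\mathbf e_j'\\ \mathbf 0&\mathbf M\end{pmatrix}\right)\begin{pmatrix}\mathbf 0\\ \mathbf t\end{pmatrix}.
$$

Every required coefficient thus has the form (7), with at most $2p$ states. The M-step takes sums and ratios of these nonnegative quantities, and such operations preserve relative accuracy. Theorem 9 therefore has the following consequence.

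**Corollary 10.** *Let the current parameters and the observations be rational, with positive likelihood and a well-defined M-step. The log-likelihood, and the logarithms of all positive probabilities and rates in the next EM iterate, can be computed to within $2^{-b}$. The time is polynomial in $b$ and the input length, with the counts written in binary.*

### 4.2. Discussion

The model selected by Bladt and Gardner for the motorcycle data has $p=4$ and $k=2$. For generic parameters of these dimensions, the conditional law of $Y$ given $N=n$ needs $4n$ phases. The conditional probabilities of $N$ given $Y=y$ obey a recursion of order $12$, and none shorter. Their counts are at most two, so the augmentation is well suited to that dataset. Our results concern the large counts raised in their discussion.

The unit rewards of the model matter for Theorem 9. Suppose that visits earn integer rewards written in binary, and that the process may pass through any subset of the states in increasing order. Deciding whether $f(y,n)>0$ is then the subset-sum problem, which is NP-hard.

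Some limits should be kept in mind. Theorem 2 does not treat $k=p$. We make no claim about the numerical stability of (4). The polynomial in Theorem 9 has not been optimized, and Corollary 10 bounds the cost of one EM iteration, not the number of iterations.

## 5. Conclusion

We have examined how far the dimension augmentation for joint discrete and continuous phase-type distributions can be improved. For generic parameters with an uncounted state, an exact matrix-exponential formula needs all $np$ dimensions. A recursion in the count never needs order above $k(2p-k)$, or $2p-2$ for one counted state, and generically it needs exactly that order. For rational input, the likelihood and an EM step can be computed to prescribed relative accuracy at a cost polynomial in the input length and the number of digits requested, with the counts written in binary. A practical implementation with this guarantee remains to be found.
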